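\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\capa}{cap}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Volume of the set of efficient weight vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Pareto efficient weight vectors of an inconsistent $n\times n$ pairwise comparison matrix form a union of up to $(n-1)!/2$ simplices, which can overlap heavily. We determine the volume of this union in logarithmic coordinates, up to an absolute constant factor per dimension, for every complete matrix of every order $n\ge3$. Its $(n-1)$th root is comparable to an explicit measure of inconsistency defined by matrix scaling. The same measure gives, up to constants, the distance of a typical efficient vector from the geometric mean. Together with the geometric mean, it also gives the logarithm of the number of efficient rankings with an error of $O(n\log\log n)$. The appendices contain sharp asymptotic results as $n\to\infty$. They also show that the $(n-1)$th root of the volume can be approximated within a constant factor in polynomial time, while approximating it within a factor of $1+\varepsilon$ is NP-hard for some $\varepsilon>0$.
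\end{abstract}

\noindent\textbf{Keywords}: Pairwise comparison, Pareto optimality, Efficient weight vector, Volume, Inconsistency, Hamiltonian cycle, Permanent

\bigskip
\noindent\textbf{MSC2020}: 05C20, 15A15, 52A38, 90B50, 91B06

\section{Introduction}

Pairwise comparison matrices record how many times one alternative is judged to be better than another \citep{Saaty}. If the judgments are consistent, they determine the weights of the alternatives. Otherwise a compromise is needed, and a minimal requirement on it is Pareto efficiency: no other weight vector should reproduce every judgment at least as well, and some judgment better. The row geometric mean always meets this requirement, while the principal eigenvector may fail it \citep{BCC,Bozoki}.

An inconsistent matrix has infinitely many efficient weight vectors. This paper asks how much freedom efficiency leaves, and which feature of the judgments determines that freedom.

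\cite{BCC} characterized efficiency by the strong connectivity of a directed graph. \cite{Cruz} described the efficient set of simple perturbed matrices, which differ from a consistent one in a single comparison. \cite{FJpriority} determined how an efficient vector can be extended to a further alternative.

\cite{SzB} visualized the efficient set for three and four alternatives. \cite{ABS} proved that for four alternatives it is the union of three tetrahedra spanned by the weight vectors of path spanning trees, and they classified the degenerate cases. The geometry of larger matrices was left for future research. Their work is our starting point. In their classification a tetrahedron collapses exactly when its $4$-cycle becomes consistent, which suggests that the size of the efficient set is governed by the inconsistency of the Hamiltonian cycles.

For general $n$, \cite{FJcycle} showed that the efficient set of an inconsistent matrix is a union of at most $(n-1)!/2$ convex sets, indexed by Hamiltonian cycles. \cite{FJbounds} derived the exact range of the weight ratios on these sets.

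The rankings induced by efficient vectors have been studied as well. \cite{FJuniform} examined the matrices with only one efficient ranking, while \cite{FJblock} gave a sufficient condition for all strict rankings to occur.

These results do not tell the size of the efficient set. The three tetrahedra have disjoint interiors, but for large $n$ a weight vector can be interior to $(n-1)!/2^n$ or more of the simplices. To the best of our knowledge, neither the volume of the efficient set nor the number of efficient rankings has been estimated for general matrices.

Let $\rho(\A)$ be the $(n-1)$th root of the volume of the efficient set in logarithmic coordinates. Our main result (Theorem~\ref{main}) is that, for every complete pairwise comparison matrix of order $n\ge3$,
\[
c\,\Lambda(\A)\le\rho(\A)\le3\,\Lambda(\A),\qquad
\Lambda(\A)=\inf_{p>0,\ \mathbf w>0}\ \frac1p\prod_{i=1}^n
\Bigg(\sum_{j=1}^n\Big(a_{ij}\frac{w_j}{w_i}\Big)^p\Bigg)^{1/n},
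\]
where $c>0$ depends neither on $\A$ nor on $n$. The proof shows that an efficient vector lies, on average, in at most exponentially many simplices. Our value of $c$ is very small, so the lower bound describes the dependence on $n$ and $\A$, and is not a useful numerical estimate for small matrices.

For inconsistent matrices we then locate the typical efficient vector and estimate the number of efficient rankings (Theorem~\ref{typical}). The method also gives sharp constants as $n\to\infty$ (Theorem~\ref{sharp}). For instance, if $o(n^2)$ entries of a consistent matrix are perturbed, then the volume of the union equals the sum of the volumes of the simplices up to a factor of $e^{o(n)}$.

Section~\ref{prelim} collects the definitions and the known results used in the main text. Section~\ref{results} proves the volume estimate and its consequences, and Section~\ref{concl} lists open questions. The sharp asymptotic results are proved in Appendix~A, and computational complexity is discussed in Appendix~B.

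\section{Preliminaries}\label{prelim}

Throughout, $n\ge3$, $d=n-1$, logarithms are natural, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from one statement to the next.

\begin{definition}[Pairwise comparison matrix (PCM)]
A positive $n\times n$ matrix $\A=[a_{ij}]$ is a PCM if $a_{ij}a_{ji}=1$ for all $i,j$. It is consistent if $a_{ij}a_{jk}=a_{ik}$ for all $i,j,k$.
\end{definition}

\begin{definition}[Efficient weight vector]
A positive vector $\mathbf w$ is efficient for $\A$ if there is no positive $\mathbf w'$ with $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, and with strict inequality for some $i,j$.
\end{definition}

We represent $\mathbf w$ by $x=(\log w_1,\dots,\log w_n)$, and identify two such vectors if their difference is constant. The set of efficient vectors in this $d$-dimensional space is denoted by $\Eff$. The row geometric mean \citep{CW} is represented by $g$, where $g_i=\frac1n\sum_j\log a_{ij}$.

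\begin{definition}[Residuals and the Blanquero--Carrizosa--Conde (BCC) graph]
The residuals of $x$ are
\[
r_{ij}(x)=x_i-x_j-\log a_{ij}=-r_{ji}(x).
\]
The BCC graph of $x$ has the vertices $1,\dots,n$, and an arc $ij$ from $i$ to $j\ne i$ whenever $r_{ij}(x)\ge0$. For a directed cycle $\gamma$ on some of the alternatives, let
\[
\ell(\gamma)=\sum_{ij\in\gamma}r_{ij}(x)=-\log\prod_{ij\in\gamma}a_{ij}.
\]
This number does not depend on $x$. For the triad $i\to j\to k\to i$ we write $\ell(i,j,k)$.
\end{definition}

\begin{theorem}[\citealp{BCC}; \citealp{FJcycle}]\label{bcc}
A weight vector is efficient if and only if its BCC graph is strongly connected. This holds if and only if the graph has a directed Hamiltonian cycle.
\end{theorem}

Thus $\Eff$ is the union of the sets
\[
\Delta_\gamma=\{x:\ r_{ij}(x)\ge0\text{ for all }ij\in\gamma\}
\]
over the $d!$ directed Hamiltonian cycles $\gamma$.

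Volume means Lebesgue measure in the coordinates $x_1-x_n,\dots,x_d-x_n$. Unlike the Euclidean volume of normalized weight vectors, it is unchanged when the unit of an alternative is changed. The residuals along any spanning tree also form a coordinate system, and the Jacobian of this change of coordinates is $\pm1$. Consequently, if $\ell(\gamma)>0$, then $\Delta_\gamma$ is a simplex whose vertices belong to the $n$ spanning paths in $\gamma$. In all cases $\vol\Delta_\gamma=\ell(\gamma)_+^d/d!$.

\begin{definition}[Size of the efficient set]
With $\gamma$ ranging over the directed Hamiltonian cycles, let
\[
\rho(\A)=(\vol\Eff)^{1/d},\qquad
S(\A)=\Big(\sum_\gamma\vol\Delta_\gamma\Big)^{1/d},\qquad
D(\A)=\max_\gamma\ell(\gamma).
\]
\end{definition}

The argument $\A$ is usually omitted. For a uniformly random directed Hamiltonian cycle $\gamma$, the volume formula for $\Delta_\gamma$ gives
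\begin{equation}\label{trivial}
S^d=\E\,\ell(\gamma)_+^d,\qquad D/n\le\rho\le S\le D.
\end{equation}

\begin{example}\label{small}
A tournament on at most four vertices has at most one Hamiltonian cycle, so $\rho=S$ for $n\le4$. In particular, the union of the three tetrahedra of \cite{ABS} has the volume
\[
\tfrac16\Big(|\log a_{12}a_{23}a_{34}a_{41}|^3+|\log a_{14}a_{42}a_{23}a_{31}|^3+|\log a_{13}a_{34}a_{42}a_{21}|^3\Big).
\]
\end{example}

\begin{example}\label{signs}
Let $\log a_{ij}$, $i<j$, be independent fair signs $\pm1$. The expected number of simplices that contain $x=0$ in their interior is $d!/2^n$. The expected value of $S^d$ is at least $n^d/2^n$. On the other hand, the sorted coordinates of an efficient vector have gaps of at most $1$, because no arc goes upward across a larger gap. Hence $\rho^d\le n!$, and some of these matrices satisfy $\rho/S\le2/e+o(1)$. The equality $\rho=S$ therefore fails even asymptotically.
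\end{example}

\begin{definition}[Capacity and the index $\Lambda$]
The capacity of a positive matrix $\mathbf B$ is $\capa\mathbf B=\inf_{\mathbf w>0}\prod_i(\mathbf{Bw})_i/w_i$. With $\A^{(p)}=[a_{ij}^p]$, let
\[
\Lambda(\A)=\inf_{p>0}\frac1p\big(\capa\A^{(p)}\big)^{1/n}.
\]
\end{definition}

Substituting $w_i^p$ for $w_i$ gives the formula in the Introduction. Choosing the Perron vector gives $\Lambda(\A)\le\lambda_{\max}(\A^{(p)})/p$, so $\Lambda$ is related to the eigenvalue used by \cite{Saaty}.

We need the van der Waerden inequality of \cite{Egorychev} and \cite{Falikman} in the following form, which is obtained from it by matrix scaling.

\begin{theorem}[see \citealp{Gurvits}]\label{vdw}
The permanent of a positive $n\times n$ matrix $\mathbf B$ satisfies
\[
\frac{n!}{n^n}\capa\mathbf B\le\per\mathbf B\le\capa\mathbf B.
\]
\end{theorem}

\section{Results}\label{results}

For a consistent PCM we have $\rho=S=D=\Lambda=0$. The lemmas are therefore stated under the following assumption.

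\begin{assumption}
The matrix $\A$ is an inconsistent PCM.
\end{assumption}

The difficulty lies in bounding $\rho$ from below. We keep only the arcs of a Hamiltonian cycle that have large residuals, and reconnect them into a much shorter cycle. Each such cycle gives a cell of efficient vectors. These cells overlap little, because the cycle can almost be recovered by sorting the coordinates of a point in the cell.

\begin{lemma}\label{gm}
We have $|r_{ij}(g)|\le D$ for all $i,j$. In particular, $D>0$ and $\rho>0$.
\end{lemma}

\begin{proof}
The matrix $[r_{ij}(g)]$ has zero row and column sums. Condition a uniformly random Hamiltonian cycle on containing the arc $ij$. The arc before $ij$ and the arc after it each have the expected residual $r_{ij}(g)/(n-2)$. All further arcs have expected residual zero by antisymmetry. The conditional expectation of $\ell(\gamma)$ is thus $\frac n{n-2}r_{ij}(g)$, and it is at most $D$. Exchanging $i$ and $j$ gives the bound on the absolute value. Some residual is nonzero since $\A$ is inconsistent, and \eqref{trivial} gives $\rho>0$.
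\end{proof}

From now on, fix a vector $y$ that minimizes $\sum_{i<j}|r_{ij}(y)|$. This is the logarithmic least absolute values method of \cite{CookKress}. Write $r_{ij}=r_{ij}(y)$, and let $G$ be the BCC graph of $y$.

Joining paths by short connections is a standard tool for dense digraphs (see \citealp{KO}). The choice of $y$ makes it available for every PCM.

\begin{lemma}\label{connect}
(a) At least $\frac12|U|(n-|U|)$ arcs of $G$ leave any set $U$ of vertices.

(b) Let $n\ge400$, let $W$ be a set of at most $n/100$ vertices, and let $u,v\in W$ be distinct. Then $G$ contains at least $n^2/60$ paths $u\to u'\to v'\to v$ with $u',v'\notin W$.
\end{lemma}

\begin{proof}
(a) Otherwise more than half of the residuals $r_{ij}$ with $i\in U$, $j\notin U$ are negative. Increasing $y$ by a small constant on $U$ would then decrease the sum of the absolute residuals.

(b) Let $\nu=\lfloor n/2\rfloor$. By (a), there are a set $P$ of $\nu$ out-neighbors of $u$ and a set $Q$ of $\nu$ in-neighbors of $v$. We claim that at least $n^2/32-n$ arcs go from $P$ to $Q$.

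Put $t=|P\cap Q|$. There are at least $\binom t2$ arcs inside $P\cap Q$, which suffices if $t\ge n/4$. Suppose that $t<n/4$. At most $t+1$ vertices lie outside $P\cup Q$. Applying (a) to $P$, the number of arcs from $P$ to $Q$ is at least
\[
\binom t2+\nu\Big(\frac{n-\nu}2-t-1\Big)
\ge\binom t2+\frac{n-1}2\Big(\frac n4-t\Big)-\frac n2
=\frac12\Big(\frac n2-t\Big)^2-\frac{5n}8 .
\]
This proves the claim. Every vertex occurs in at most $n$ pairs of $P\times Q$. Hence at least $n^2/32-n-n^2/100\ge n^2/60$ of these arcs avoid $W$.
\end{proof}

The next lemma defines the cells. Its third condition attaches further alternatives to an efficient subvector, in the manner of \cite{FJpriority}.

\begin{lemma}\label{cell}
Let $\gamma$ be a directed cycle $v_1\to\dots\to v_q\to v_1$ with $\ell(\gamma)\ge L>0$, and let $0<h\le(1-q/n)L$. The cell of $(v_1,\dots,v_q)$ is the set of all $x$ such that
\begin{enumerate}
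\item[(i)] $0\le r_{v_tv_{t+1}}(x)\le L/n$ for $t=1,\dots,q-2$;
\item[(ii)] the number $s=r_{v_qv_1}(x)$ lies in $[0,h]$;
\item[(iii)] $r_{v_1u}(x)$ lies between $0$ and $\ell(v_q,v_1,u)-s$ for every vertex $u\notin\gamma$.
\end{enumerate}
The cell is contained in $\Eff$, and its volume is
\begin{equation}\label{cellvol}
\Big(\frac Ln\Big)^{q-2}\int_0^h\prod_{u\notin\gamma}|s-\ell(v_q,v_1,u)|\,\mathrm ds.
\end{equation}
\end{lemma}

\begin{proof}
By (i) and (ii), the remaining arc $v_{q-1}v_q$ of $\gamma$ has a residual of at least $L-(q-2)L/n-h\ge0$. So $\gamma$ lies in the BCC graph of $x$. For $u\notin\gamma$ we have
\[
r_{v_1u}(x)+r_{uv_q}(x)=\ell(v_q,v_1,u)-s .
\]
By (iii), the two residuals on the left are both nonnegative or both nonpositive. The graph therefore contains $v_1\to u\to v_q$ or $v_q\to u\to v_1$. It is strongly connected, and $x$ is efficient by Theorem~\ref{bcc}.

The pairs whose residuals are restricted in (i)--(iii) form a spanning tree. Integrating in these coordinates gives \eqref{cellvol}.
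\end{proof}

The integral has a lower bound that does not depend on the triads. On an interval $I$, the mean of $\log|s-b|$ is smallest when $b$ is the midpoint, and then it equals $\log(|I|/2e)$. By Jensen's inequality,
\begin{equation}\label{jensen}
\int_I\prod_{i=1}^N|s-b_i|\,\mathrm ds\ge|I|\Big(\frac{|I|}{2e}\Big)^N
\qquad\text{for all real }b_1,\dots,b_N.
\end{equation}

\begin{definition}[Heavy path forests]
A path forest is a set of arcs forming vertex-disjoint directed paths. The weight of a set of arcs is the sum of its residuals $r_{ij}$. Given $L>0$ and a positive integer $m$, an arc is heavy if $r_{ij}\ge L/m$. Let $\F(L,m)$ be the family of path forests that consist of at most $m$ heavy arcs and have weight at least $L$. Put
\[
Z(L,m)=\sum_{F\in\F(L,m)}n^{-|F|}.
\]
\end{definition}

The following lemma is the main step. It shows that many heavy path forests force a large efficient set.

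\begin{lemma}\label{key}
If $1\le m\le n/400$ and $L>0$, then $Z(L,m)\le(7\rho/L)^d$.
\end{lemma}

\begin{proof}
\emph{Step 1: Constructing cycles.} Let $F\in\F(L,m)$ consist of $j$ paths, so that $1\le j\le|F|\le m$. Order the paths in any of the $j!$ ways. Connect the end of each path to the start of the next one, and the end of the last to the start of the first. Each connection uses three arcs of $G$ and two new vertices.

The resulting cycle has $q=|F|+3j\le4m\le n/100$ vertices. By Lemma~\ref{connect}, each connection can be chosen in at least $n^2/64$ ways. Write the cycle as $(v_1,\dots,v_q)$, where $v_qv_1$ is the middle arc of the last connection. In this way $F$ yields at least $j!\,(n^2/64)^j$ different sequences.

\emph{Step 2: The volume of a cell.} The connecting arcs have nonnegative residuals, so the cycle has $\ell\ge L$. Take its cell with $h=(1-4m/n)L$. Since $h/2e\ge0.99L/2e>L/6$, formulas \eqref{cellvol} and \eqref{jensen} show that its volume is at least
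\begin{equation}\label{kappa}
n^{-q}(\kappa L)^d,\qquad\text{where }\kappa=1/6.
\end{equation}

\emph{Step 3: The overlap of the cells.} Let $x$ be a point of this cell, and put $z=x-y$. For $t\le q-2$,
\[
z_{v_{t+1}}-z_{v_t}=r_{v_tv_{t+1}}-r_{v_tv_{t+1}}(x)\ge r_{v_tv_{t+1}}-L/n.
\]
All arcs of the cycle have $r_{v_tv_{t+1}}\ge0$, and among any four consecutive arcs at least one is heavy. Hence
\begin{equation}\label{monotone}
z_{v_{t+4}}-z_{v_t}\ge L/m-4L/n>0\qquad\text{whenever }t+4\le q-1.
\end{equation}

Give $v_q$ a special label. Label every other $v_t$ by the residue of $t$ modulo $4$, and by whether $v_tv_{t+1}$ belongs to $F$. This uses nine labels. By \eqref{monotone}, the vertices of each residue class occur in the sequence in increasing order of $z$. So $x$ and the labeled vertex set determine both the sequence and $F$. It follows that a given $x$ lies in the cells of at most
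\[
\sum_{q\le4m}\binom nq9^q\le\Big(\frac{9en}{4m}\Big)^{4m}
\]
pairs of a forest and a sequence.

\emph{Step 4: Summation.} All cells lie in $\Eff$. Adding their volumes, we obtain
\[
\Big(\frac{9en}{4m}\Big)^{4m}\rho^d
\ge\sum_F j!\Big(\frac{n^2}{64}\Big)^jn^{-|F|-3j}(\kappa L)^d
\ge\Big(\frac m{64en}\Big)^m(\kappa L)^dZ(L,m).
\]
Here we used $j!/(64n)^j\ge(j/64en)^j\ge(m/64en)^m$. As $64e(9e/4)^4<12^5$, this gives
\begin{equation}\label{general}
Z(L,m)\le\Big(\frac{12n}m\Big)^{5m}\Big(\frac\rho{\kappa L}\Big)^d.
\end{equation}
Finally, $(12n/m)^{5m}\le4800^{n/80}\le(7/6)^d$.
\end{proof}

For a permutation $\pi$, let $X(\pi)=\sum_i(r_{i\pi(i)})_+$. Directed Hamiltonian cycles are regarded as cyclic permutations. We bound the upper tail of $X$ by counting disjoint heavy forests, as in the disjointness lemma of \cite{ET}.

\begin{lemma}\label{moment}
Let $K=400^3$. If $\pi$ is a uniformly random permutation, or a uniformly random directed Hamiltonian cycle, then
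\[
\E\exp\Big(\frac{nX(\pi)}{K\rho}\Big)\le e^n.
\]
\end{lemma}

\begin{proof}
If $n<400$, then the minimality of $y$, Lemma~\ref{gm} and \eqref{trivial} give
\[
X\le\sum_{i<j}|r_{ij}|\le\sum_{i<j}|r_{ij}(g)|\le n^2D\le n^3\rho\le K\rho,
\]
and the claim follows.

Let $n\ge400$, $m=\lfloor n/400\rfloor$ and $L=7e^2\rho$. Lemma~\ref{key} gives $Z(L,m)\le e^{-2d}<1/n$. Thus no single arc forms a member of $\F(L,m)$, which means that every $r_{ij}$ is smaller than $L$.

Suppose that $X(\pi)\ge(800+4t)L$ for a positive integer $t$. The arcs of $\pi$ that are not heavy contribute at most $nL/m\le800L$, so the heavy arcs have weight at least $4tL$. Loops are not heavy. From each cycle consisting of heavy arcs, delete an arc of smallest residual. What remains of the heavy arcs is a path forest of weight at least $2tL$.

An inclusion-minimal subset of this forest with weight at least $L$ has at most $m$ arcs, and its weight is less than $2L$. Removing such subsets one after another, we find $t$ arc-disjoint members of $\F(L,m)$ in $\pi$.

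A uniformly random permutation contains $k\le n$ given arcs with probability at most $(n-k)!/n!\le e^nn^{-k}$. It is cyclic with probability $1/n$. So in both models
\begin{equation}\label{arcs}
\Prob(\pi\text{ contains }k\text{ given arcs})\le ne^nn^{-k}.
\end{equation}
The union bound now gives
\[
\Prob\big(X\ge(800+4t)L\big)\le ne^nZ(L,m)^t\le ne^ne^{-2dt}.
\]
Therefore
\[
\E\exp\Big(\frac{dX}{4L}\Big)\le\sum_{t\ge0}e^{(201+t)d}\,ne^ne^{-2dt}\le e^{203n}.
\]
By Jensen's inequality, $\E\exp(dX/812L)\le e^n$. It remains to note that $d/(812L)\ge n/(K\rho)$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that every PCM $\A$ of any order $n\ge3$ satisfies
\[
\rho(\A)\le S(\A)\le3\Lambda(\A)\le C\rho(\A).
\]
In particular,
\[
C^{-d}\sum_\gamma\vol\Delta_\gamma\le\vol\Eff\le\sum_\gamma\vol\Delta_\gamma .
\]
\end{theorem}

\begin{proof}
We may assume that $\A$ is inconsistent. The first inequality is in \eqref{trivial}. Define
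\[
\Phi(p)=\inf_x\frac1n\sum_i\log\Big(\frac1n\sum_je^{-pr_{ij}(x)}\Big).
\]
Then $\capa\A^{(p)}=n^ne^{n\Phi(p)}$ and $\Lambda=\inf_p(n/p)e^{\Phi(p)}$.

This infimum may be restricted to those $p$ with $\Phi(p)\le1$. Indeed, if $\Phi(p)=\varphi>1$, then the power mean inequality gives $\Phi(p/\varphi)\le1$. The value at $p/\varphi$ is then at most $(n/p)\varphi e\le(n/p)e^\varphi$.

We have $\ell(\gamma)_+^d/d!\le p^{-d}e^{p\ell(\gamma)}$, and $e^{p\ell(\gamma)}$ is the product of the entries of $\A^{(p)}$ along the reverse of $\gamma$. Hence Theorem~\ref{vdw} gives
\[
S^d\le p^{-d}\per\A^{(p)}\le\Big(\frac npe^{\Phi(p)}\Big)^d\,ne^{\Phi(p)}.
\]
If $\Phi(p)\le1$, the last factor is at most $ne\le3^d$. This proves $S\le3\Lambda$.

For the last inequality, take $p=n/(K\rho)$ and a uniformly random permutation $\pi$. Replacing $\pi$ by its inverse changes the sign of $\sum_ir_{i\pi(i)}$. Theorem~\ref{vdw} and Lemma~\ref{moment} therefore give
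\begin{equation}\label{perbound}
e^{n\Phi(p)}\le\frac{\per\A^{(p)}}{n!}=\E\exp\Big(p\sum_ir_{i\pi(i)}\Big)\le\E e^{pX(\pi)}\le e^n.
\end{equation}
Thus $\Lambda\le en/p=eK\rho$.
\end{proof}

In group decisions, individual matrices are usually aggregated by an entrywise weighted geometric mean \citep{AS}. The next statement bounds the efficient set of the aggregate, uniformly in the numbers of alternatives and decision makers.

\begin{corollary}\label{group}
Let $\A$ be the entrywise geometric mean of the $n\times n$ PCMs $\A_1,\dots,\A_k$, with nonnegative weights $\alpha_1,\dots,\alpha_k$ summing to $1$. Then
\[
\rho(\A)\le C\sum_i\alpha_i\rho(\A_i).
\]
For $n\le4$ one can take $C=1$.
\end{corollary}

\begin{proof}
Reversing a cycle changes the sign of $\ell$, so $S^d=\frac12\E|\ell(\gamma)|^d$. As $\ell(\gamma)$ is linear in the logarithms of the entries, Minkowski's inequality gives $S(\A)\le\sum_i\alpha_iS(\A_i)$. Now apply Theorem~\ref{main}, or Example~\ref{small} if $n\le4$.
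\end{proof}

Lemma~\ref{moment} has three further consequences that we need. First, Jensen's inequality gives $\E X\le K\rho$. For a uniformly random permutation $\E X=\frac1n\sum_{i<j}|r_{ij}|$, and so
\begin{equation}\label{triads}
\sum_{i,j,k}|\ell(i,j,k)|\le6n\sum_{i<j}|r_{ij}|\le6Kn^2\rho.
\end{equation}
Second, a given arc occurs with probability $1/n$, and a given permutation with probability at least $n^{-n}$. Hence
\begin{equation}\label{maxima}
\max_{i,j}|r_{ij}|\le2K\rho,\qquad\max_\pi X(\pi)\le K\rho(1+\log n).
\end{equation}
Third, $\E X^{2d}\le(2d)!\,(K\rho/n)^{2d}e^n\le(2K\rho)^{2d}e^n$. Since $\ell(\gamma)\le X(\gamma)$, the Cauchy--Schwarz inequality shows that every set $\mathcal B$ of Hamiltonian cycles satisfies
\begin{equation}\label{rare}
\sum_{\gamma\in\mathcal B}\vol\Delta_\gamma\le(2K\rho)^de^{n/2}\,\Prob(\gamma\in\mathcal B)^{1/2}.
\end{equation}

Let $\|z\|=\max_iz_i-\min_iz_i$. Thus $e^{\|x-g\|}$ is the largest factor by which a weight ratio of $x$ differs from the same ratio of the geometric mean. A strict ranking of the alternatives is called efficient if some efficient vector induces it.

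\begin{theorem}\label{typical}
There are absolute constants $c,C>0$ such that the following hold for every inconsistent PCM.

(a) All points of $\Eff$, except for at most a fraction $2e^{-n}$ of its volume, satisfy
\[
c\Lambda\le\|x-g\|\le C\Lambda.
\]

(b) For $k\in\mathbb Z$, let $n_k$ be the number of alternatives with $k\Lambda\le g_i<(k+1)\Lambda$. The number $R$ of efficient strict rankings satisfies
\[
c^n\prod_kn_k!\le R\le(C\log n)^{2n}\prod_kn_k!\,.
\]
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{main}, it suffices to prove the bounds with $\rho$ in place of $\Lambda$. The ball $\{\|z\|\le t\}$ has volume $nt^d$, as one sees by distinguishing which coordinate is the smallest. So the points with $\|x-g\|\le\rho/10$ make up at most a fraction $n10^{-d}\le e^{-n}$ of $\Eff$.

Let $x\in\Delta_\gamma$ and $z=x-y$. Then $z_j-z_i\le r_{ij}$ on every arc of $\gamma$. Following $\gamma$ from a smallest to a largest coordinate of $z$ gives $\|x-y\|\le X(\gamma)$. Moreover, $y_i-g_i$ equals $\frac1n\sum_jr_{ij}$ up to a common constant. With \eqref{maxima}, we get
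\begin{equation}\label{distance}
\|x-g\|\le X(\gamma)+4K\rho.
\end{equation}
Lemma~\ref{moment} gives $\Prob(X(\gamma)>TK\rho)\le e^{(1-T)n}$. By \eqref{rare}, the simplices of these cycles have a total volume of at most $e^{-n}\rho^d$ if $T$ is a large enough absolute constant. This proves (a).

(b) Put $\Pi=\prod_kn_k!$, and normalize $x$ by $x_n=g_n$. The placement of $x$ records which interval $[k\Lambda,(k+1)\Lambda)$ contains each coordinate. Let $J$ be a positive integer and $M=2J+1$. The vectors with $\|x-g\|\le J\Lambda$ have at most $M^n$ placements.

Fix one of them. Let $m_l$ be the number of coordinates of $x$ in interval $l$, and let $n_{kl}$ be the number of indices $i$ with $g_i$ in interval $k$ and $x_i$ in interval $l$. Each row and column of $[n_{kl}]$ has at most $M$ nonzero entries. By the multinomial theorem, both $\Pi$ and $\prod m_l!$ lie between $\prod n_{kl}!$ and $M^n\prod n_{kl}!$. Hence
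\[
M^{-n}\Pi\le\prod_lm_l!\le M^n\Pi.
\]

A placement is compatible with at most $\prod m_l!$ strict rankings. By \eqref{maxima}, \eqref{distance} and $\rho\le3\Lambda$, some $J=O(\log n)$ covers all of $\Eff$. Thus $R\le M^{2n}\Pi$, which is the upper bound.

The vectors with a given placement and a given ranking have volume at most $n\Lambda^d/\prod m_l!$, where the factor $n$ accounts for the fixed coordinate $x_n$. Vectors with ties have volume zero. By (a), an absolute constant $J$ covers at least half of the volume of $\Eff$. Therefore
\[
\rho^d/2\le R\,M^{2n}\,n\Lambda^d/\Pi,
\]
and the lower bound follows from $\rho\ge c\Lambda$.
\end{proof}

\begin{example}[Log-normal errors]
Fix $\sigma>0$. For $i<j$, let $a_{ij}=2^{j-i}e^{\sigma\xi_{ij}}$ with independent standard normal $\xi_{ij}$, and put $\xi_{ji}=-\xi_{ij}$, $\xi_{ii}=0$. The following statements hold with probability tending to $1$ as $n\to\infty$.

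Taking $p=1/\sigma$ and $w_i=2^{-i}$ in the formula of the Introduction gives $\Lambda\le\frac\sigma n\sum_{i,j}e^{\xi_{ij}}\le2\sigma n$. Each triad has $\E|\ell(i,j,k)|=\sigma\sqrt{6/\pi}$, and triads without a common pair are independent. By Chebyshev's inequality, the left side of \eqref{triads} is at least $\sigma n^3$. Hence $\rho$ and $\Lambda$ both lie between $c\sigma n$ and $C\sigma n$. Although the errors of the judgments have a fixed distribution, a typical efficient vector differs from the geometric mean in some ratio by a factor exponential in $n$.

The vector $g$ is within $o(1)$ of the true logarithmic weights, so it gives the true ranking. Its coordinates lie in an interval of length $n$, so the number of nonzero $n_k$ is bounded in terms of $\sigma$. By Theorem~\ref{typical}, at least $c_\sigma^n\,n!$ rankings are efficient, where $c_\sigma>0$ depends only on $\sigma$.
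\end{example}

\section{Conclusion and further research}\label{concl}

The logarithmic volume of the efficient set has been determined for complete pairwise comparison matrices of any order, up to an absolute constant factor per dimension. For four alternatives, it is the sum of the volumes of three tetrahedra. For more alternatives, the corresponding sum is correct up to an exponential factor, and it can be replaced by the index $\Lambda$. Up to constants, this index measures how much ambiguity in the weights remains after the dominated vectors are removed.

Several questions are left open. We do not know the infimum of $\rho/S$ over all inconsistent matrices. It is positive by Theorem~\ref{main}, and at most $2/e$ by Example~\ref{signs}. We have not decided whether Corollary~\ref{group} holds with $C=1$ for every $n$. That would make $\rho$ a seminorm of the logarithmic entries. It would also be interesting to count the efficient rankings up to a factor of $C^n$. Finally, Lemma~\ref{connect} relies on all pairs being compared, so incomplete matrices need a different argument.

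\section*{Appendix A}

For forests with $o(n)$ arcs, the constant $7$ in Lemma~\ref{key} can be replaced by $1+o(1)$.

\begin{lemma}\label{refined}
Let $n\to\infty$ and $1\le m=o(n)$. Then
\[
Z(L,m)\le e^{o(n)}(\rho/L)^d,
\]
uniformly over all inconsistent PCMs of order $n$ and all $L\ge\rho$.
\end{lemma}

\begin{proof}
Call a pair $(i,j)$ bad if $|\ell(i,j,u)|>n^{-1/4}\rho$ for more than $\sqrt n$ vertices $u$. By \eqref{triads}, there are at most $6Kn^{7/4}$ bad pairs. Repeat the proof of Lemma~\ref{key}, allowing only connections whose middle arc is not bad. For large $n$, at least $n^2/60-6Kn^{7/4}\ge n^2/64$ choices remain for each connection.

Put $\varepsilon=\max\{4m/n,\,n^{-1/4}\}$, and restrict the integral in \eqref{cellvol} to $(1-2\varepsilon)L\le s\le(1-\varepsilon)L$. On this interval, all but at most $\sqrt n$ factors are at least $(1-3\varepsilon)L$. Applying \eqref{jensen} to the other factors, the integral is at least
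\[
L^{n-q+1}(1-3\varepsilon)^n(\varepsilon/2e)^{\sqrt n+1}=L^{n-q+1}e^{-o(n)}.
\]
So \eqref{kappa} and \eqref{general} hold with $\kappa=1-o(1)$. Since $(12n/m)^{5m}=e^{o(n)}$, the claim follows.
\end{proof}

The first part of the next theorem treats perturbed consistent matrices. The second part replaces the elementary bound $\rho\ge D/n$ by the asymptotically best possible one.

\begin{theorem}\label{sharp}
Let $n\to\infty$.

(a) Suppose that the inconsistent $n\times n$ PCMs $\A_n$ can be made consistent by changing $o(n^2)$ entries. Then $\rho(\A_n)/S(\A_n)\to1$.

(b) Over all inconsistent PCMs of order $n$,
\[
\inf_{\A}\frac{\rho(\A)}{D(\A)}=\frac{1+o(1)}{e\log n}.
\]
\end{theorem}

\begin{proof}
Both parts use the following observation. Let $k\le m$, and suppose that a path forest with at most $k$ arcs has weight at least $(1+k/m)L$. Its arcs that are not heavy contribute at most $kL/m$. Hence its heavy arcs form a member of $\F(L,m)$.

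(a) We first show that all but $o(n^2)$ of the $r_{ij}$ vanish. Choose $x^0$ whose residuals vanish outside $o(n^2)$ exceptional pairs, and put $z=y-x^0$. Then $r_{ij}=z_i-z_j$ on all other pairs. Let $\mu$ be a median of the coordinates of $z$, and let $U=\{i:z_i<\mu\}$. Every arc of $G$ leaving $U$ is exceptional, and $|U|\le n/2$. Lemma~\ref{connect}(a) gives $|U|=o(n)$. The same argument with entering arcs applies to $\{i:z_i>\mu\}$. Thus $z$ is constant outside $o(n)$ vertices, as required.

Choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/n$ such that at most $\varepsilon n^2$ residuals $r_{ij}$ are positive. Put
\[
\delta=(\log(1/\varepsilon))^{-1/2},\qquad k=\lceil\delta n\rceil,\qquad m=\lceil\sqrt\delta\,n\rceil .
\]
Then $k=o(m)$ and $m=o(n)$. Let $\mathcal B$ be the set of Hamiltonian cycles with at least $k$ positive residuals. By \eqref{arcs},
\[
\Prob(\gamma\in\mathcal B)\le ne^n(e\varepsilon/\delta)^k.
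\]
The $n$th root of the right side tends to zero. By \eqref{rare}, the cycles in $\mathcal B$ contribute at most $\rho^d$ to $S^d$ for large $n$.

Let $t\ge t_0=(1+k/m)\rho$ and $L=t/(1+k/m)$. If $\gamma\notin\mathcal B$ and $\ell(\gamma)\ge t$, then the observation, applied to the arcs with positive residuals, shows that $\gamma$ contains a member of $\F(L,m)$. A path forest with $i\le m$ arcs lies in a random Hamiltonian cycle with probability $(d-i)!/d!\le(2/n)^i$. Lemma~\ref{refined} therefore gives, uniformly in $t$,
\[
\Prob(\gamma\notin\mathcal B,\ \ell(\gamma)\ge t)\le2^mZ(L,m)\le e^{o(n)}(\rho/t)^d.
\]
Since $\ell(\gamma)\le n\rho$ by \eqref{trivial}, integration yields
\[
S^d\le\rho^d+t_0^d+e^{o(n)}\rho^d\int_{t_0}^{n\rho}\frac dt\,\mathrm dt\le e^{o(n)}\rho^d.
\]
Together with $\rho\le S$, this proves (a).

(b) Let $k=\lfloor n/\log n\rfloor$ and $m=\lceil n/\sqrt{\log n}\rceil$. On a Hamiltonian cycle with $\ell=D$, the $k$ largest residuals sum to at least $kD/n$. Put
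\[
L=\frac{kD/n}{1+k/m}=(1-o(1))\frac D{\log n}.
\]
The observation gives $Z(L,m)\ge n^{-k}\ge e^{-n}$. Either $\rho>L$, or Lemma~\ref{refined} applies and gives $\rho\ge(1-o(1))L/e$. This proves the lower bound.

For the upper bound, let $a_{i+1,i}=e$ and $a_{i,i+1}=1/e$, with indices modulo $n$, and let all other entries be $1$. Then $D=n$, and $\ell(\gamma)$ is at most the number $N$ of arcs of the form $i\to i+1$ in $\gamma$. For $j\le d$,
\[
\Prob(N\ge j)\le\binom nj\frac{(d-j)!}{d!}\le\frac n{j!},
\]
and $\Prob(N=n)=n/n!$. Hence $\E e^{pN}\le n\exp(e^p)$. Using $N^d\le(d/ep)^de^{pN}$ with $e^p=n/\log n$, we obtain
\[
\rho^d\le S^d\le\Big(\frac d{ep}\Big)^dn\,e^{n/\log n}.
\]
Thus $\rho/D\le(1+o(1))/(e\log n)$.
\end{proof}

\section*{Appendix B}

Unless $\mathrm P=\mathrm{NP}$, no formula that can be evaluated in polynomial time gives $\rho$ within a factor of $1+o(1)$ for all matrices. We use two known results.

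First, the permanent of a nonnegative rational $n\times n$ matrix can be approximated within a factor of $e^n$ in deterministic polynomial time \citep{LSW}. Second, for some $\varepsilon_0>0$ it is NP-hard to approximate the optimal value of the symmetric traveling salesman problem with distances $1$ and $2$ within a factor of $1+\varepsilon_0$ \citep{PY,EK}.

\begin{theorem}
(a) For PCMs with rational entries, $\rho$ can be approximated within an absolute constant factor in deterministic polynomial time.

(b) For some $\varepsilon>0$, approximating $\rho$ within a factor of $1+\varepsilon$ is NP-hard, even if all entries belong to $\{1/2,1,2\}$.
\end{theorem}

\begin{proof}
(a) Consistency can be tested directly, so let $\A$ be inconsistent. Put $\psi(p)=(\per\A^{(p)})^{1/n}/p$. Theorems~\ref{vdw} and~\ref{main} give $\psi(p)\ge\Lambda/e\ge\rho/(3e)$ for every $p>0$. Inequality \eqref{perbound} holds for all $0<p\le n/(K\rho)$. Hence $\psi(p)\le2eK\rho$ whenever $n/(2K\rho)\le p\le n/(K\rho)$.

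Let $\tau=\max|r_{ij}(g)|$. Lemma~\ref{gm} and \eqref{trivial} give $\tau/n\le\rho\le n\tau$. It therefore suffices to minimize $\psi$ over the $O(\log n)$ powers of two between $1/(2K\tau)$ and $n^2/(K\tau)$.

For these $p$, the matrix $[e^{-pr_{ij}(g)}]$ has the same permanent as $\A^{(p)}$, and its entries lie in $[e^{-n^2},e^{n^2}]$. The numbers $e^{nr_{ij}(g)}$ are rational and of polynomial size, so these entries can be rounded to rationals within a factor of $2$ in polynomial time. The rounding and the approximation of the permanent change $\psi(p)$ by at most a constant factor.

(b) For a graph or digraph, let $f$ denote the largest number of edges in a system of vertex-disjoint (directed) paths. Let $\Gamma$ be the graph of the pairs at distance $1$ in a traveling salesman instance on $N$ points. We may assume that $N$ is large. The optimal tour has length $2N-f(\Gamma)$ or $2N-f(\Gamma)-1$.

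Construct a digraph $H$ by replacing each vertex $v$ with an arc $v^-v^+$, and each edge $uv$ with the arcs $u^+v^-$ and $v^+u^-$. It has no pair of opposite arcs. A missing arc $v^-v^+$ can be added to any path forest of $H$. If this closes a cycle, we delete from that cycle an arc that comes from an edge of $\Gamma$. So some largest path forest contains all $N$ arcs $v^-v^+$. The path forests containing these arcs correspond, by contraction, to the oriented path systems of $\Gamma$. Hence $f(H)=N+f(\Gamma)$.

Add isolated vertices to $H$ until it has $n=N^2$ vertices. Put $a_{ij}=1/2$ and $a_{ji}=2$ for every arc $ij$ of $H$, and let all other entries be $1$. Write $L=f(H)\log2$. Every Hamiltonian cycle passes through the added vertices, so its arcs from $H$ form a path forest. Thus $\rho\le D\le L$.

Conversely, join the paths of a largest path forest into a cycle, placing two added vertices between consecutive paths. This cycle has $q\le4N$ vertices and $\ell=L$. Number it so that $v_q$ and $v_1$ are added vertices. Then $\ell(v_q,v_1,u)=0$ for all $u$. Lemma~\ref{cell} with $h=(1-4/N)L$ gives
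\[
\rho^d\ge\Big(\frac Ln\Big)^{q-2}\frac{h^{n-q+1}}{n-q+1}\ge n^{-4N}h^d.
\]
Consequently, $\rho=(1-o(1))f(H)\log2$ as $N\to\infty$.

The optimal tour length is at least $N$ and differs from $3N-f(H)$ by at most $1$, while $f(H)\le2N$. An approximation of $\rho$ within $1+\varepsilon$ thus gives an approximation of the tour length within $1+O(\varepsilon)+o(1)$. This is NP-hard if $\varepsilon$ is small enough.
\end{proof}

\end{document}
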